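# FRACTAL CONTACT SETS AND SINGULAR MULTIPLIERS IN OPTIMAL CONTROL OF WAVE EQUATIONS UNDER AN ENERGY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measure multiplier of an energy constraint for wave-type systems with constant damping, a smoothing nonlinearity and a fully distributed control. The squared distance of the final state to a target is minimized. Either the control is unconstrained and penalized quadratically, or it ranges in a ball and the switching function is assumed to stay away from zero. Let the initial state and the target have $s$ more derivatives than finite energy requires. For $0<s<1/2$ and a prevalent, residual set of such data, the contact set has Hausdorff dimension at most $2s$. If moreover the multiplier charges the open time interval, it is singular continuous there and the dimension is exactly $2s$. The same holds on a residual set for $s=0$. For $s\ge1/2$, under the usual linear independence condition, the multiplier has a bounded density on the open interval. We also obtain the dimension for a class of Gaussian data, and give applications to the sine-Gordon equation and to a damped string.

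**Keywords.** semilinear control system, state constraint, singular multiplier, contact set, Hausdorff dimension, prevalence

## 1. Introduction

In the minimum principle with pure state constraints, the multiplier is a positive measure. It is carried by the contact set, the set of times at which the trajectory lies on the boundary of the constraint. Second order analysis often assumes that this set consists of finitely many arcs and points, see for instance [1]. Frankowska, Marchini and Mazzola [8, 9] obtained first and second order necessary conditions for evolution systems without this assumption. The first application in [9] is the damped sine-Gordon equation

$$\partial_{tt}\xi+\partial_t\xi-\Delta\xi+\sin\xi=u \tag{1.1}$$

with a bound on the energy. We ask: *what are the contact set and the multiplier in this example, for a typical initial state and target?*

The energy bound is a constraint of first order, and the known results suggest a tame answer. In finite dimension, strong convexity and linear independence of the active constraints give Lipschitz controls and multipliers with bounded density, see Hager [11] and also [10]. For the heat equation with an integral constraint, Bonnans and Jaisson [2] proved continuity of the control and of the multiplier, and a related result for the Stokes system is given in [15]. For the Fokker–Planck equation, Daudin [5] obtained a bounded density. We show that waves behave differently.

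To be precise, let $H$ be a real Hilbert space, $\Lambda$ a positive self-adjoint operator on $H$ with compact inverse, $X=H\times H$ and $\mathbb A(x_1,x_2)=(\Lambda x_2,-\Lambda x_1)$. On $I=[0,1]$ we consider mild solutions of

$$\dot x(t)=\mathbb Ax(t)+f(x(t))+(0,u(t)),\qquad x(0)=x_0,\qquad u(t)\in U, \tag{1.2}$$

with $u\in L^2(I,H)$, subject to

$$x(t)\in K=\{x\in X:\|x\|^2\le R\}\quad\text{for all }t\in I. \tag{1.3}$$

The problem is to

$$\text{minimize}\quad \frac12\|x(1)-x_D\|^2+\frac\nu2\int_0^1\|u(t)\|^2dt. \tag{1.4}$$

The map $f$ is the sum of a constant damping and a smoothing nonlinearity. We treat the Mayer case of [9, Example 4.1], where $\nu=0$, taking for $U$ a ball, and the Bolza case, where $\nu>0$ and $U=H$. In the Mayer case we consider only extremals whose switching function stays away from zero, which amounts to the strengthened Legendre condition.

Let $X_s=D(\Lambda^s)\times D(\Lambda^s)$, and let $\psi^\circ$ be the restriction of the multiplier to $(0,1)$. In this setting we prove the following.

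- If $x_0,x_D\in X_{1/2}$ and the linear independence condition holds, then $\psi^\circ$ has a bounded density (Theorem 3.1).
- If $0\le s<1/2$, then for a dense $G_\delta$ set of data in $X_s\times X_s$, which is prevalent when $s>0$, the linear independence condition holds automatically and the contact set has Hausdorff dimension at most $2s$. Whenever $\psi^\circ\neq0$, the dimension equals $2s$, and $\psi^\circ$ is a singular continuous measure on a Cantor set (Theorem 3.3).

So below the threshold $s=1/2$ there are typically no boundary arcs at all. For (1.1) in the Mayer case, with a large enough control ball and energy bound, we exhibit an open set of data on which all the side conditions above hold for every extremal.

Let us compare this with earlier irregular examples. Infinitely many isolated contacts are classical for constraints of third order [18]. For the wave equation, specially constructed data produce Cantor sets in optimal observation [17] and Cantor functions as optimal BV controls [6]. We know of no earlier result in which the multiplier of a first order constraint is singular for typical data, or in which the fractal dimension of a typical contact set is determined.

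The cause is simple. The energy of a free wave in $X_s$ is constant, but its kinetic part is in general only Hölder continuous of order $2s$, and this part enters the derivative of the energy of the controlled system. The contact set then resembles the set where the primitive of a rough function touches its concave envelope. Such sets appear as regular Lagrangian points of the inviscid Burgers equation. Their dimension was found by Sinai [19] for Brownian data and by Molchan [16] for fractional Brownian data, and our lower bound adapts the argument of Handa [12] for that problem.

The upper bounds in [16, 19] use persistence probabilities of a given self-similar process. Here the rough function depends on the unknown extremal, so we argue differently. We show that free waves with random data are never almost tangent to one line at many separated points. This property holds simultaneously for all the coefficients an extremal can produce, and a covering argument turns it into the dimension bound.

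Section 2 contains the notation, the assumptions and three technical lemmas, which are proved in the appendix. The main results are stated and proved in section 3. Section 4 gives the applications.

## 2. Preliminaries

### 2.1. Notation.

- $(e_n)_{n\geq1}$ is an orthonormal basis of $H$ with $\Lambda e_n=\omega_ne_n$.
- For $x\in X$ we set $x^n=\langle x_1,e_n\rangle+i\langle x_2,e_n\rangle\in\mathbb C$. The unitary group generated by $\mathbb A$ is given by $(S(t)x)^n=\mathrm e^{-i\omega_nt}x^n$. The norm of $X_s$ is $\|x\|_s=(\sum_n\omega_n^{2s}|x^n|^2)^{1/2}$.
- The pair $(x_0,x_D)\in X^2$ is called the *data*. We write $a=x_0$ and $b=S(-1)x_D$.
- A *form* is a real quadratic form $\Gamma(y,z)=\Gamma_1y^2+\Gamma_2yz+\Gamma_3z^2$, which we also evaluate at complex $y,z$. Its norm $|\Gamma|$ is the Euclidean norm of its coefficients. For $y,z\in X$ we put
$$\Gamma[y,z]=\Gamma_1\|y_2\|^2+\Gamma_2\langle y_2,z_2\rangle+\Gamma_3\|z_2\|^2,\qquad Q_\Gamma(t)=\Gamma[S(t)a,S(t)b].$$
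- $\dim_H$ and $\overline{\dim}_B$ are the Hausdorff and upper box dimensions [7]. $\mathcal H^d_\infty(M)$ is the infimum of $\sum_l|J_l|^d$ over countable covers of $M$ by open intervals.
- A Borel subset of a separable Banach space is *prevalent* if some Borel probability measure gives full measure to all its translates [4, 13]. Prevalent sets are dense.
- $c,C$ denote positive constants that may change from line to line.

For $y,z\in X$ we have

$$\langle (S(t)y)_2,(S(t)z)_2\rangle=\frac12\langle y,z\rangle-\frac12\operatorname{Re}\sum_ny^nz^n\mathrm e^{-2i\omega_nt}. \tag{2.1}$$

If $s_1,s_2\ge0$ and $s_1+s_2\le1$, this function of $t$ is therefore Hölder continuous of order $s_1+s_2$, with constant $\|y\|_{s_1}\|z\|_{s_2}$.

### 2.2. Assumptions.

The following conditions (H) hold throughout.

(i) $0<\omega_1\le\omega_2\le\cdots$, $\omega_n\to\infty$ and $\sup_n\omega_{n+1}/\omega_n<\infty$.

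(ii) $f(x)=-Dx+N(x)$, where $Dx=(d_1x_1,d_2x_2)$ with $d_1,d_2\in\mathbb R$, and $N\in\mathcal C^1(X,X)$ satisfies

$$\|N(x)\|_1\le C_N,\qquad\|N'(x)^*p\|_1\le C_N\|p\|,\qquad\forall\,x\in K,\ p\in X. \tag{2.2}$$

(iii) One of two cases occurs:

(M) $\nu=0$ and $U=\{u\in H:\|u\|\le r\}$ with $r>0$;

(B) $\nu>0$ and $U=H$.

By duality, (2.2) gives $\|N(x)-N(x')\|\le C_N\|x-x'\|_{-1}$ on $K$.

### 2.3. Extremals.

For a pair $(x,u)$ satisfying (1.2)–(1.3), the contact set is
$$\mathcal M_0=\{t\in I:\|x(t)\|^2=R\}.$$

**Definition 2.1.** An *extremal* consists of such a pair, a finite positive measure $\psi$ supported in $\mathcal M_0$, and a bounded measurable $p:I\to X$, such that for all $t\in I$

$$p(t)=S(t-1)(x(1)-x_D)+\int_t^1S(t-\tau)f'(x(\tau))^*p(\tau)\,d\tau+\int_{(t,1]}S(t-\tau)x(\tau)\,\psi(d\tau), \tag{2.3}$$

and for a.e. $t\in I$

$$u(t)\ \text{ minimizes }\ w\mapsto\langle p_2(t),w\rangle+\frac\nu2\|w\|^2\ \text{ over }U. \tag{2.4}$$

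We denote by $\psi^\circ$ the restriction of $\psi$ to $(0,1)$.

This is the minimum principle in normal form.

**Definition 2.2.** In case (M), an extremal is *regular* if $\inf_{[0,1)}\|p_2\|>0$. It is *nondegenerate* if $x_2(t)$ and $p_2(t)$ are linearly independent for all $t\in\mathcal M_0$. In case (B), every extremal is called regular, and it is nondegenerate if $x_2(t)\ne0$ for all $t\in\mathcal M_0$.

Nondegeneracy is the usual linear independence condition. Indeed, $x_2$ is the gradient in $u$ of the derivative of the energy, and in case (M) the vector $p_2$ is normal to $U$ at $u$.

As in the alternative optimality systems of [2, 11], we set
$$\mu(t)=\psi((t,1]),\qquad q=p-\mu x,\qquad v=f(x)+(0,u).$$
By Fubini's theorem, (2.3) is equivalent to

$$q(t)=S(t-1)(x(1)-x_D)+\int_t^1S(t-\tau)\big[f'(x)^*p+\mu v\big](\tau)\,d\tau. \tag{2.5}$$

In particular $q$ is continuous. In the definition of nondegeneracy, $p_2$ may be replaced by $q_2$.

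Now let the extremal be regular. Put $\chi(w)=rw^{-1/2}$ in case (M) and $\chi\equiv1/\nu$ in case (B). Then (2.4) reads

$$u=-\alpha p_2,\qquad\alpha=\chi(\|p_2\|^2), \tag{2.6}$$

and $c\le\alpha\le C$ on $[0,1)$. Hence $v$ is bounded, and

$$\|x(t)-S(t-t_0)x(t_0)\|+\|q(t)-S(t-t_0)q(t_0)\|\le C|t-t_0|. \tag{2.7}$$

It follows that $\mathcal E=\frac12\|x\|^2$ is Lipschitz and that $x$ is Lipschitz with values in $X_{-1}$. By (2.2), the function $g_0=\langle x,N(x)\rangle-d_1\|x\|^2$ is Lipschitz as well. Define
$$V(t,m)=\big(\|x_2\|^2,\ \langle x_2,q_2+mx_2\rangle,\ \|q_2+mx_2\|^2\big)(t),$$
$$\Psi(V)=(d_1-d_2)V_1-\chi(V_3)V_2,\qquad G(t,m)=g_0(t)+\Psi(V(t,m)).$$
Since $\dot{\mathcal E}=\langle x,v\rangle$, we have

$$\dot{\mathcal E}(t)=g(t):=G(t,\mu(t))\quad\text{for a.e. }t\in[0,1). \tag{2.8}$$

The next three lemmas are proved in the appendix.

**Lemma 2.3.** *For a regular extremal, set*
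$$\phi_n=\int_0^1\big(|N(x)^n|+|(N'(x)^*p)^n|\big)dt,\qquad A_n=|a^n|+|b^n|+\phi_n.$$
*Then $\sum_n\omega_n^2\phi_n^2\le C$ and $\sup_I(|x^n|+|p^n|+|q^n|)\le CA_n$ for all $n$. The constant depends on the data and the extremal only through upper bounds for $\|x_D\|$, $\psi(I)$ and $\alpha$.*

**Lemma 2.4.** *Let $m>0$. Consider a sequence of regular extremals with $\psi(I)\le m$ and $\alpha\le m$, whose data converge in $X^2$. Along a subsequence, the pairs $(x,q)$ converge uniformly to the pair $(x,q)$ of a regular extremal for the limit data, which satisfies the same bounds.*

Given nodes $0=\tau_0<\tau_1<\dots<\tau_k\le1$ and a continuous function $h$ on $[0,1]$, define the vector with $2k$ components
$$Th=\Big(h(\tau_l)-h(0),\ \int_0^{\tau_l}(h(\tau)-h(0))\,d\tau\Big)_{l=1,\dots,k}.$$
For $\theta\in\mathbb R^{2k}$, let $F_\theta(\lambda)=\theta\cdot T(\tau\mapsto\mathrm e^{-i\lambda\tau})$.

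**Lemma 2.5.** *Suppose that $\tau_l-\tau_{l-1}\ge\delta>0$ for all $l$, and that $\lambda_1,\dots,\lambda_k\in[\lambda_*,1/2]$ satisfy $\lambda_{l+1}\ge2\lambda_l$, where $\lambda_*>0$. Then*
$$\max_l|F_\theta(\lambda_l)|\ge c\,\delta^{2k+1}|\theta|,\qquad\forall\,\theta\in\mathbb R^{2k},$$
*with $c$ depending only on $k$ and $\lambda_*$.*

## 3. Main results

The first theorem says that the multiplier is at least as regular as the functions $Q_\Gamma$, which depend only on the data. We use the condition

$$x_0,x_D\in X_s,\ \text{ and every }Q_\Gamma\text{ is Hölder continuous of order }\gamma\text{ on }I, \tag{3.1}$$

where $s,\gamma\in(0,1]$. By (2.1), all data in $X_s^2$ satisfy (3.1) with $\gamma=\min\{2s,1\}$.

**Theorem 3.1.** *Assume (H). For a regular nondegenerate extremal, $\psi^\circ$ has no atoms. If (3.1) holds, then $\psi(J)\le C|J|^\gamma$ for all intervals $J\subset(0,1)$. In particular, $\psi^\circ$ has a bounded density when $x_0,x_D\in X_{1/2}$.*

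Next we consider random data. Let $0<\sigma<1$, let $\hat x_0,\hat x_D\in X_{\sigma/2}$, and set

$$x_0^n=\hat x_0^n+\kappa_n\zeta_n,\qquad x_D^n=\hat x_D^n+\kappa_n\zeta_n', \tag{3.2}$$

where the real and imaginary parts of all $\zeta_n,\zeta_n'$ are independent standard normal variables. For some $L\ge2$, put $\mathcal I_j=\{n:L^j\le\omega_n<L^{j+1}\}$. We assume that the numbers $\kappa_n\ge0$ satisfy

$$\sum_n\omega_n^{2s}\kappa_n^2<\infty\ \text{ for some }s\in(0,\sigma/2],\qquad\sum_{n\in\mathcal I_j}\kappa_n^4=L^{-2\sigma j+o(j)}\ \text{ as }j\to\infty. \tag{3.3}$$

**Theorem 3.2.** *Assume (H), (3.2) and (3.3). Almost surely, every regular extremal is nondegenerate and satisfies $\overline{\dim}_B\mathcal M_0\le\sigma$. If in addition $\psi^\circ\neq0$, then $\psi^\circ$ is singular continuous, its support is a Cantor set, and*
$$\dim_H\operatorname{supp}\psi^\circ=\dim_H\mathcal M_0=\overline{\dim}_B\mathcal M_0=\sigma.$$

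**Theorem 3.3.** *Assume (H) and let $0\le s<1/2$. Let $\mathcal G_s$ be the set of data in $X_s^2$ for which every regular extremal is nondegenerate and satisfies $\dim_H\mathcal M_0\le2s$. Then $\mathcal G_s$ is a dense $G_\delta$ subset of $X_s^2$, and it is prevalent if $s>0$.*

*For data in $\mathcal G_s$ and any regular extremal with $\psi^\circ\ne0$, the measure $\psi^\circ$ is singular continuous, its support is a Cantor set, and*
$$\dim_H\operatorname{supp}\psi^\circ=\dim_H\mathcal M_0=2s.$$

**Remark 3.4.** The singularity is visible in the control. In case (B), $u=-(q_2+\mu x_2)/\nu$. In the situation of Theorem 3.3, the derivative of $\langle u(\cdot),e_n\rangle$ on $(0,1)$ therefore has singular part $\nu^{-1}\langle x_2,e_n\rangle\psi^\circ$. If $\psi^\circ\neq0$, some Fourier coefficient of the control is not absolutely continuous.

**Remark 3.5.** In case (M), nothing is claimed about extremals that are not regular. For instance, any admissible trajectory that reaches $x_D$ gives such an extremal, with $p=0$ and $\psi=0$.

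The proofs have three steps. In subsection 3.1 we compare $\dot{\mathcal E}$ locally with one of the functions $Q_\Gamma$. In subsection 3.2 we study these functions for random data. Subsection 3.3 contains the covering argument.

### 3.1. Reduction to free waves.

Real $2\times2$ matrices act on pairs of elements of $X$ in the natural way.

**Proposition 3.6.** *Assume (3.1) and let $\gamma'=\min\{\gamma+s,1\}$. For every regular extremal there is a continuous map $\Phi:I\to GL_2(\mathbb R)$ with the following properties.*

*(a) The difference $(x(t),q(t))-\Phi(t)(S(t)a,S(t)b)$ is bounded in $X_{\gamma'}^2$ for $t\in I$.*

*(b) For every form $\Theta$ and all $t,t_0\in I$, with $\Gamma=\Theta\circ\Phi(t_0)$,*
$$\big|\Theta[x(t),q(t)]-\Theta[x(t_0),q(t_0)]-Q_\Gamma(t)+Q_\Gamma(t_0)\big|\le C|\Theta|\,|t-t_0|^{\gamma'}.$$

*In particular, $V(\cdot,m)$ is Hölder continuous of order $\gamma$, uniformly for $m\in[0,\psi(I)]$.*

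*Proof.* *Step 1: the averaged system.* Put $d_\pm=(d_1\pm d_2)/2$. Fix $n$, and write $\omega=\omega_n$, $y=\mathrm e^{i\omega t}x^n$, $z=\mathrm e^{i\omega t}q^n$ and $P=z+\mu y$. By (1.2), (2.5) and (2.6),
$$\begin{aligned}\dot y&=-d_+y-\tfrac\alpha2P+\mathrm e^{2i\omega t}\big(-d_-\bar y+\tfrac\alpha2\bar P\big)+\mathrm e^{i\omega t}N(x)^n,\\ \dot z&=d_+P+\mathrm e^{2i\omega t}d_-\bar P-\mathrm e^{i\omega t}(N'(x)^*p)^n-\mu\dot y.\end{aligned}$$
Thus $W=(y,z)$ solves

$$\dot W=MW+\mathrm e^{2i\omega t}M^\sharp\overline W+\Upsilon_n,\qquad\mathcal BW:=\big(y(0),\,y(1)-z(1)\big)=(a^n,b^n). \tag{3.4}$$

Here $\int_0^1|\Upsilon_n|\,dt\le C\phi_n$. The matrices $M,M^\sharp$ are real and independent of $n$, and their entries are polynomials in $\alpha(t)$ and $\mu(t)$.

Consider a real solution of $\dot W=MW$ with $\mathcal BW=0$. It satisfies $\dot y=-d_+y-\frac\alpha2P$ and $dP=d_+P\,dt-y\,d\psi$. Integrating $d(yP)$ over $(0,1]$ gives
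$$y(1)^2+\int_0^1\frac\alpha2P^2dt+\int_{(0,1]}y^2d\psi=0.$$
So $P=0$ a.e., and then $y=z=0$. Hence $\dot W=MW$ has a real fundamental matrix $\Phi$ such that $\mathcal B(\Phi w)=w$ for all $w\in\mathbb C^2$. Both $\Phi$ and $\Phi^{-1}$ are Lipschitz.

*Step 2: the oscillating term.* Suppose that, for some $\beta\in[0,\gamma]$,

$$|\alpha(t)-\alpha(t')|\le C\big(|t-t'|^\beta+|\mu(t)-\mu(t')|\big)\quad\text{on }[0,1). \tag{3.5}$$

This is true for $\beta=0$. The solution of (3.4) has the form $W=\Phi(w+\Xi)$, where $w\in\mathbb C^2$ and
$$\Xi(t)=\int_0^t\Phi^{-1}\big(\mathrm e^{2i\omega\tau}M^\sharp\overline W+\Upsilon_n\big)d\tau.$$
Applying $\mathcal B$ shows that $|w-(a^n,b^n)|\le C|\Xi(1)|$.

Let $h=\Phi^{-1}M^\sharp\overline W$ on $[0,t)$ and $h=0$ elsewhere, and let $\varsigma=\pi/(2\omega)$. Then
$$2\int_{\mathbb R}\mathrm e^{2i\omega\tau}h(\tau)\,d\tau=\int_{\mathbb R}\mathrm e^{2i\omega\tau}\big(h(\tau)-h(\tau+\varsigma)\big)d\tau.$$
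By Lemma 2.3 and (3.4), the supremum and the total variation of $W$ are at most $CA_n$. The function $\mu$ is monotone. By (3.5), the last integral is therefore bounded by $CA_n(\varsigma+\varsigma^\beta)$. We obtain
$$\sup_I|W-\Phi\,(a^n,b^n)|\le C\big(\omega_n^{-\beta}A_n+\phi_n\big).$$
Since $\sum\omega_n^{2s}A_n^2$ and $\sum\omega_n^2\phi_n^2$ are finite, (a) holds with $\beta'=\min\{\beta+s,1\}$ in place of $\gamma'$.

*Step 3: iteration.* By (2.7) and Step 2,
$$(x(t),q(t))=\Phi(t_0)(S(t)a,S(t)b)+(S(t)\tilde a,S(t)\tilde b)+O(|t-t_0|),$$
where $\tilde a,\tilde b$ depend only on $t_0$ and are bounded in $X_{\beta'}$. Insert this into $\Theta[\cdot,\cdot]$. The first term contributes $Q_\Gamma(t)$. The terms containing $\tilde a$ or $\tilde b$ are Hölder continuous of order $\beta'$ by (2.1). This proves (b) with $\beta'$ in place of $\gamma'$.

Consequently $V(\cdot,m)$ is Hölder continuous of order $\min\{\gamma,\beta'\}$. Since $\alpha(t)=\chi(V_3(t,\mu(t)))$ and the extremal is regular, (3.5) holds with $\min\{\gamma,\beta+s\}$ in place of $\beta$. After finitely many repetitions we reach $\beta=\gamma$, for which $\beta'=\gamma'$. □

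*Proof of Theorem 3.1.* Write $w=q_2(t)+mx_2(t)$. Then
$$\partial_mG=-r\,\frac{\|x_2\|^2\|w\|^2-\langle x_2,w\rangle^2}{\|w\|^3}\ \text{ in case (M)},\qquad\partial_mG=-\frac{\|x_2\|^2}\nu\ \text{ in case (B)}.$$
By nondegeneracy, $\partial_mG\le-c$ on the compact set $\mathcal M_0\times[0,\psi(I)]$. In case (M) we also have $\|w\|\ge c$ there.

At $t\in\mathcal M_0\cap(0,1)$ the function $\mathcal E$ has a maximum. By (2.8), its one-sided derivatives satisfy
$$G\big(t,\mu(t)+\psi(\{t\})\big)\ge0\ge G(t,\mu(t)).$$
As $G(t,\cdot)$ is strictly decreasing, we get

$$\psi(\{t\})=0\quad\text{and}\quad g(t)=0,\qquad\forall\,t\in\mathcal M_0\cap(0,1). \tag{3.6}$$

Assume (3.1). By Proposition 3.6, $G(\cdot,m)$ is Hölder continuous of order $\gamma$ on $\mathcal M_0$, uniformly in $m\in[0,\psi(I)]$. Let $J\subset(0,1)$ be a closed interval meeting $\mathcal M_0$, and let $t\le t'$ be the first and last points of $J\cap\mathcal M_0$. By (3.6),
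$$c\,\psi(J)=c\,(\mu(t)-\mu(t'))\le G(t,\mu(t'))-G(t,\mu(t))=G(t,\mu(t'))-G(t',\mu(t'))\le C|J|^\gamma.$$
The estimate for arbitrary intervals follows by exhaustion. □

**Lemma 3.7.** *Assume (3.1), let $\gamma''=\min\{\gamma+s,2\gamma,1\}$, and fix a regular extremal. For every $t_0\in[0,1)$ there is a form $\Gamma$ with $|\Gamma|\ge c$ such that*

$$\big|g(t)-g(t_0)-Q_\Gamma(t)+Q_\Gamma(t_0)\big|\le C\big((t-t_0)^{\gamma''}+\psi((t_0,t])\big),\qquad\forall\,t\in[t_0,1). \tag{3.7}$$

*The constants do not depend on $t_0$.*

*Proof.* By regularity, the points $V(t,\mu(t))$, $t\in[0,1)$, lie in a compact convex set near which $\Psi$ is smooth. Put $m=\mu(t_0)$ and $(\Psi_1,\Psi_2,\Psi_3)=\nabla\Psi(V(t_0,m))$. Define
$$\Theta(y,z)=\Psi_1y^2+\Psi_2\,y(z+my)+\Psi_3(z+my)^2.$$
We have $|V(t,\mu(t))-V(t,m)|\le C\psi((t_0,t])$ and $|V(t,m)-V(t_0,m)|\le C(t-t_0)^\gamma$. Since $g_0$ is Lipschitz, Taylor's formula gives
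$$g(t)-g(t_0)=\Theta[x(t),q(t)]-\Theta[x(t_0),q(t_0)]+O\big((t-t_0)^{\gamma''}+\psi((t_0,t])\big).$$
Now (3.7) follows from Proposition 3.6(b), with $\Gamma=\Theta\circ\Phi(t_0)$.

The form $\Gamma$ is obtained from the form with coefficients $(\Psi_1,\Psi_2,\Psi_3)$ by a linear change of variables whose inverse is bounded uniformly in $t_0$. Since $|\Psi_2|=\alpha(t_0)\ge c$, we get $|\Gamma|\ge c$. □

### 3.2. Free waves with random data.

In this subsection we assume (3.2) and (3.3). No control problem is involved. Almost surely $a,b\in X_s$. By rotation invariance of $\zeta_n'$, the pair $(a,b)$ is again of the form (3.2), with means $\hat a,\hat b\in X_{\sigma/2}$.

**Lemma 3.8.** *The following hold almost surely.*

*(i) Every $Q_\Gamma$ is Hölder continuous on $[0,2]$ of every order $\gamma<\sigma$.*

*(ii) For all $t\in I$ and all nonzero $w\in\mathbb R^2$, the second component of $S(t)(w_1a+w_2b)$ does not belong to $D(\Lambda^\sigma)$.*

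*Proof.* (i) By linearity it suffices to treat a fixed $\Gamma$. The variables $\Gamma(a^n,b^n)$ are independent. They have mean $\Gamma(\hat a^n,\hat b^n)$ and variance at most $C(\kappa_n^4+|\hat a^n|^4+|\hat b^n|^4)$. For $\gamma<\sigma$ these variances are summable against $\omega_n^{2\gamma}$.

By (2.1), the increment $Q_\Gamma(t)-Q_\Gamma(t')$ thus has mean $O(|t-t'|^\sigma)$ and variance $O(|t-t'|^{2\gamma})$. It lies in the Gaussian chaos of degree at most two, where all $L^m$ norms with $2\le m<\infty$ are equivalent [14, Chapter 5]. Kolmogorov's continuity criterion gives (i).

(ii) Fix an integer $k>8/\sigma$. For $|w|=1$, set
$$\Sigma_j(t,w)^2=\sum_{n\in\mathcal I_j\cup\dots\cup\mathcal I_{j+k-1}}\big(\operatorname{Im}[\mathrm e^{-i\omega_nt}(w_1a^n+w_2b^n)]\big)^2.$$
For fixed $(t,w)$, this is a sum of squares of independent normal variables with variances $\kappa_n^2$. Whatever their means, for $\lambda=L^{-2\sigma j}$ we have
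$$\mathbb P(\Sigma_j^2\le\lambda)\le\mathrm e\,\mathbb E\,\mathrm e^{-\Sigma_j^2/\lambda}\le\mathrm e\prod_{l=j}^{j+k-1}\Big(1+\frac2\lambda\sum_{n\in\mathcal I_l}\kappa_n^2\Big)^{-1/2}\le L^{-k\sigma j/2+o(j)}.$$
The last step uses (3.3) and $\sum\kappa_n^2\ge(\sum\kappa_n^4)^{1/2}$.

Take an $L^{-2j}$-net of $I\times\{|w|=1\}$ with at most $CL^{4j}$ points. By the Borel–Cantelli lemma, almost surely $\Sigma_j>L^{-\sigma j}$ on this net for all large $j$. The Lipschitz constant of $\Sigma_j$ is at most $CL^{j+k}(\|a\|+\|b\|)$, and $\sigma<1$. So $\Sigma_j\ge\frac12L^{-\sigma j}$ everywhere for all large $j$. Membership in $D(\Lambda^\sigma)$ would imply $\Sigma_j(t,w)=o(L^{-\sigma j})$. □

The next lemma says that a primitive of $Q_\Gamma$ is never almost tangent to one line at many separated points.

**Lemma 3.9.** *Let $\varepsilon\in(0,1)$. There are $k\in\mathbb N$ and $\eta\in(0,\varepsilon/2)$ such that, almost surely, the following holds for all large $j$, with $\ell=L^{-j}$. There do not exist a form $\Gamma$ with $|\Gamma|=1$ and points $t_0<\dots<t_k\le t_0+\ell$ in $I$ such that, for $l=1,\dots,k$,*

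$$t_l-t_{l-1}\ge\ell^{1+\eta},\qquad|Q_\Gamma(t_l)-Q_\Gamma(t_0)|\le\ell^{\sigma+\varepsilon},\qquad\Big|\int_{t_0}^{t_l}\big(Q_\Gamma(t)-Q_\Gamma(t_0)\big)dt\Big|\le\ell^{1+\sigma+\varepsilon}. \tag{3.8}$$

*Proof.* Choose $k$ with $k\sigma\varepsilon\ge8+3/\sigma$, and let $\eta=1/(2k(2k+3))$. Then $\eta<\varepsilon/2$. Put $\delta=\ell^\eta/2$ and $\rho=\ell^{\varepsilon/2}$. Given $\Gamma$ and $t_0$, write
$$h(\tau)=\ell^{-\sigma}Q_\Gamma(t_0+\ell\tau),\qquad\tau\in[0,1].$$

*Step 1: a density bound.* Fix a unit form $\Gamma$, a time $t_0\in I$, and nodes $\tau_l$ with gaps at least $\delta$, all deterministic. We claim that, for large $j$ and uniformly in these choices,

$$Th\ \text{ has a density on }\mathbb R^{2k}\text{ bounded by }\ C\ell^{-2k(2k+2)\eta}. \tag{3.9}$$

Since $T$ annihilates constants, (2.1) gives
$$\theta\cdot Th=\sum_n\operatorname{Re}\big(w_n\Gamma(a^n,b^n)\big),\qquad|w_n|=\tfrac12\ell^{-\sigma}|F_\theta(2\omega_n\ell)|,$$
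with deterministic $w_n\in\mathbb C$. The terms are independent, and each is a polynomial of degree at most two in four standard normal variables.

The maximum of $|\Gamma(y,z)|$ on the unit sphere of $\mathbb C^2$ is at least $1/2$. Multiplying $(y,z)$ by a unimodular number changes the argument of $\Gamma(y,z)$ at will. Hence the Hessian of the $n$-th term has an eigenvalue at least $\kappa_n^2|w_n|$. For a standard normal $Z$ and real $\lambda,\lambda'$,
$$\big|\mathbb E\,\mathrm e^{i(\lambda Z^2/2+\lambda'Z)}\big|\le(1+\lambda^2)^{-1/4}.$$
Diagonalizing the Hessians, we obtain
$$|\mathbb E\,\mathrm e^{i\theta\cdot Th}|\le\prod_n(1+\kappa_n^4|w_n|^2)^{-1/4}\le\prod_l\Big(1+\sum_{n\in\mathcal I_l}\kappa_n^4|w_n|^2\Big)^{-1/4}.$$

Keep only the $5k$ blocks $\mathcal I_{j-1-2m}$, $m=1,\dots,5k$. On these blocks, $2\omega_n\ell\in[2L^{-1-10k},1/2]$, and values from different blocks differ by a factor of at least $2$. By Lemma 2.5, at most $k-1$ of the blocks contain an index with $|F_\theta(2\omega_n\ell)|<c\,\delta^{2k+1}|\theta|$. So at least $4k+1$ blocks contain no such index. By (3.3), each of them satisfies $\ell^{-2\sigma}\sum\kappa_n^4\ge\ell^{2\eta}$ for large $j$. Therefore
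$$|\mathbb E\,\mathrm e^{i\theta\cdot Th}|\le\big(1+c\,\ell^{2(2k+2)\eta}|\theta|^2\big)^{-(4k+1)/4}.$$
This is integrable over $\mathbb R^{2k}$, and Fourier inversion gives (3.9).

*Step 2: finitely many configurations.* Let $\Gamma$ range over an $\ell^3$-net of unit forms and $t_0$ over an $\ell^{3/\sigma}$-net of $I$. Let the nodes range over multiples of $\rho$ with gaps at least $\delta$. The nets can be chosen so that there are at most $C\ell^{-6-3/\sigma}\rho^{-k}$ configurations. Call a configuration *bad* if, for $l=1,\dots,k$,
$$|h(\tau_l)-h(0)|\le4\ell^{-\eta}\rho^\sigma,\qquad\Big|\int_0^{\tau_l}(h-h(0))\,d\tau\Big|\le7\ell^{-\eta}\rho^{1+\sigma}.$$
By (3.9), the probability that some configuration is bad is at most
$$C\ell^{-6-3/\sigma}\rho^{-k}\cdot\ell^{-2k(2k+2)\eta}\cdot\ell^{-2k\eta}\rho^{k(1+2\sigma)}=C\ell^{k\sigma\varepsilon-7-3/\sigma}\le C\ell.$$
So, almost surely, there is no bad configuration for large $j$.

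*Step 3: arbitrary configurations.* Work on the event of Lemma 3.8(i), and suppose that (3.8) holds for a large $j$. With the nodes $\tau_l=(t_l-t_0)/\ell$, all components of $Th$ have modulus at most $\ell^\varepsilon=\rho^2$.

Replace $\Gamma$ and $t_0$ by nearest points of the nets. Using the Hölder exponent $2\sigma/3$, we see that $h$ changes uniformly by at most $C\ell^{2-\sigma}\le\ell$. The components of $Th$ now have modulus at most $3\rho^2$.

Using a Hölder exponent $\gamma$ with $(\sigma-\gamma)(1+\varepsilon/2)<\eta$, we also have
$$|h(\tau)-h(\tau')|\le\ell^{-\eta}\rho^\sigma\quad\text{whenever }|\tau-\tau'|\le\rho.$$
Round each $\tau_l$ down to a multiple of $\rho$. The gaps remain at least $\ell^\eta-\rho\ge\delta$. Between each old node and its replacement, $|h-h(0)|\le4\ell^{-\eta}\rho^\sigma$. The resulting configuration is therefore bad, contrary to Step 2. □

### 3.3. The dimension of the contact set.

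*Proof of Theorem 3.2.* Fix data in $X_s^2$ for which Lemma 3.8 holds, and Lemma 3.9 holds for all rational $\varepsilon\in(0,1)$. Then (3.1) holds for every $\gamma<\sigma$. Choose $\gamma$ so close to $\sigma$ that $\gamma'\ge\gamma''>\sigma$, and take any regular extremal.

Suppose that $w_1x_2(t)+w_2q_2(t)=0$ for some $t$ and some nonzero $w\in\mathbb R^2$. By Proposition 3.6(a), the nonzero vector $\Phi(t)^Tw$ then contradicts Lemma 3.8(ii). So the extremal is nondegenerate, and (3.6) holds.

*Upper bound.* Let $\mathcal M=\mathcal M_0\cap(0,1)$, which we may assume to be nonempty. Let $\mathcal N(\ell)$ be the least number of closed intervals of length $\ell$ that cover $\mathcal M$. Take a rational $\varepsilon>0$ with $\sigma+2\varepsilon\le\gamma''$, and take $k,\eta$ from Lemma 3.9.

For $\ell=L^{-j}$, consider the intervals $J=[m\ell,(m+1)\ell)$, $m\in\mathbb Z$. Call $J$ *heavy* if $\psi(J)>\ell^{\sigma+2\varepsilon}$, and *light* otherwise. There are at most $\psi(I)\ell^{-\sigma-2\varepsilon}$ heavy intervals.

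Suppose that a light interval contains points $t_0<\dots<t_k$ of $\mathcal M$ with gaps at least $\ell^{1+\eta}$. By (3.6) and (2.8),
$$g(t_l)=0,\qquad\int_{t_0}^{t_l}g\,dt=\mathcal E(t_l)-\mathcal E(t_0)=0,\qquad l=0,\dots,k.$$
Lemma 3.7 gives a form with $|\Gamma|\ge c$ such that
$$|g(t)-Q_\Gamma(t)+Q_\Gamma(t_0)|\le C\ell^{\sigma+2\varepsilon}\quad\text{on }[t_0,t_k].$$
For large $j$, the form $\Gamma/|\Gamma|$ then satisfies (3.8), which is impossible.

Hence, if $J$ is light, $\mathcal M\cap J$ is covered by $2k$ intervals of length $\ell^{1+\eta}$. At most $2\mathcal N(\ell)$ of the intervals $J$ meet $\mathcal M$. Each heavy interval is covered by at most $2\ell^{-\eta}$ intervals of length $\ell^{1+\eta}$. Thus, for large $j$,
$$\mathcal N(\ell^{1+\eta})\le4k\,\mathcal N(\ell)+2\psi(I)\,\ell^{-\sigma-2\varepsilon-\eta}.$$
The dimension $d=\overline{\dim}_B\mathcal M$ can be computed along any geometric sequence of scales. We deduce that
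$$(1+\eta)\,d\le\max\{d,\ \sigma+2\varepsilon+\eta\}.$$
Since $0<\eta<\varepsilon$, this forces $d\le\sigma+3\varepsilon$. Letting $\varepsilon\to0$ gives $\overline{\dim}_B\mathcal M_0\le\sigma$.

*Lower bound.* Let $\psi^\circ\ne0$. By Theorem 3.1, $\psi^\circ(J)\le C_\gamma|J|^\gamma$ for every $\gamma<\sigma$ and every interval $J$. Summing over a cover of the support gives $\dim_H\operatorname{supp}\psi^\circ\ge\sigma$.

Finally, $\psi^\circ$ has no atoms and is carried by a compact Lebesgue null set. So it is singular continuous, and its support is perfect and nowhere dense. □

*Proof of Theorem 3.3.* For $m\in\mathbb N$, let $\mathcal F_m\subset X^2$ be the set of data admitting a regular extremal with $\psi(I)\le m$ and $\alpha\le m$ which is degenerate or satisfies $\mathcal H_\infty^{2s+1/m}(\mathcal M_0)\ge1/m$. On subsets of $I$, the content $\mathcal H^d_\infty$ is nonincreasing in $d$. Hence
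$$\mathcal G_s=X_s^2\setminus\bigcup_m\mathcal F_m.$$

Each $\mathcal F_m$ is closed. Indeed, apply Lemma 2.4 to a convergent sequence in $\mathcal F_m$. Limits of contact times are contact times of the limit extremal, so degeneracy passes to the limit. Also, any open cover of the limit contact set eventually covers the approximating contact sets, so the lower bound on the content passes to the limit. Thus $\mathcal G_s$ is a $G_\delta$ subset of $X_s^2$.

Let $s>0$. By (H)(i), we can choose $L$ so that $\mathcal I_j$ contains an index $n_j$ for every large $j$. Put $\kappa_{n_j}=j^{-1}\omega_{n_j}^{-s}$, and let all other $\kappa_n$ vanish. This defines a centered Gaussian measure on $X_s^2$ satisfying (3.3) with $\sigma=2s$. The mean in Theorem 3.2 is an arbitrary element of $X_s^2$, so all translates of $\mathcal G_s$ have full measure. Hence $\mathcal G_s$ is prevalent, and therefore dense.

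Let $s=0$. Then $\mathcal F_m$ does not meet $\mathcal G_{1/(4m)}$, which is dense in $X^2$ by the previous case. So each $\mathcal F_m$ is nowhere dense, and $\mathcal G_0$ is dense by Baire's theorem.

The assertions about $\psi^\circ$ follow from Theorem 3.1 as in the preceding proof, with $\gamma=2s$ when $s>0$. □

## 4. Applications to control problems involving PDEs

**Example 4.1** (*The sine-Gordon equation*). Consider (1.1) with Dirichlet conditions on a smooth bounded domain $\Omega\subset\mathbb R^3$. Take
$$H=L^2(\Omega),\qquad\Lambda=(-\Delta)^{1/2},\qquad x=(\Lambda\xi,\ \xi+\partial_t\xi).$$
Then (1.2)–(1.3) are the system and the constraint of [9, Example 4.1], with $d_1=1$, $d_2=0$ and
$$N(x)=(0,-\sin\xi),\qquad N'(x)^*p=\big(-\Lambda^{-1}(p_2\cos\xi),\,0\big).$$
Weyl's law gives (H)(i). The embedding $H_0^1\subset L^4$ shows that $N'$ is Lipschitz. The bounds (2.2) follow from $|\nabla\sin\xi|\le|\nabla\xi|$ and $|\cos\xi|\le1$.

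In case (M) we assume $r>|\Omega|^{1/2}$. This gives the inward pointing condition

$$\min_{u\in U}\langle x,f(x)+(0,u)\rangle\le-\|x_1\|^2-(r-|\Omega|^{1/2})\|x_2\|<0,\qquad\forall\,x\in\partial K. \tag{4.1}$$

**Proposition 4.2.** *In Example 4.1, let $\|x_0\|^2<R$. In both cases (M) and (B) an optimal pair exists, and every optimal pair is part of an extremal.*

*Proof.* The feedback $u=\sin\xi$ gives an admissible pair. Along a minimizing sequence the controls are bounded in $L^2(I,H)$, and the states are bounded in $X$ and equicontinuous in $X_{-1}$. So, along a subsequence, the controls converge weakly, the states converge in $\mathcal C(I,X_{-1})$, and $N(x)$ converges uniformly. Existence follows by weak lower semicontinuity.

The control-to-state map is of class $\mathcal C^1$, the set of controls is closed and convex, and the cone of nonpositive functions in $\mathcal C(I)$ has nonempty interior. So the Fritz John rule applies [3, Proposition 3.18]; for case (M) see also [9, Theorem 3.1 and Remark 3.5]. It gives $\lambda_0\in\{0,1\}$ and a positive measure $\psi$ on $\mathcal M_0$, not both zero, such that (2.3)–(2.4) hold with $x(1)-x_D$ and $\nu$ multiplied by $\lambda_0$.

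Suppose that $\lambda_0=0$, and let $t^*=\max\operatorname{supp}\psi>0$. For $t<t^*$ we have $\mu(t)>0$. Equation (2.5) and Gronwall's lemma give
$$\|q(t)\|\le C\mu(t)(t^*-t)^{1/2}.$$

In case (M), this gives $p/\mu=x+o(1)$, hence $\langle x_2,u\rangle=-r\|x_2\|+o(1)$ as $t\uparrow t^*$. By (4.1), $\dot{\mathcal E}<0$ a.e. just before $t^*$.

In case (B), $p_2=0$ a.e., so $\|x_2(t)\|\le C(t^*-t)^{1/2}$. Since $u\in L^2(I,H)$, it follows that $\mathcal E(t^*)-\mathcal E(t)=-(R+o(1))(t^*-t)$.

Both conclusions contradict the maximality of $\mathcal E(t^*)$. □

In case (B), Theorems 3.2 and 3.3 thus apply to all optimal pairs starting inside $K$. In case (M), the conditions on the extremal hold on an open set of data.

**Proposition 4.3.** *In Example 4.1, consider case (M) with fixed $r>|\Omega|^{1/2}$. For every sufficiently large $R$ there is a nonempty open set $\mathcal O\subset\operatorname{int}K\times X$ such that, for data in $\mathcal O$, every extremal is regular and nondegenerate and satisfies $\psi=\psi^\circ\ne0$.*

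*Proof.* Let $y$ solve $\dot y=(\mathbb A-D)y$ with $y(0)=(0,e_1)$. Then $y_1(t)=\vartheta(t)e_1$, where $\vartheta$ is analytic and not identically zero. Hence $\|y(t)\|$ is strictly decreasing.

Choose a solution $z$ of $\dot z=(\mathbb A+D)z$ involving only the first two modes, as follows. Take $z^1(0)=-i$, so that $\operatorname{Im}z^1$ has finitely many zeros in $I$. Then take $z^2(0)$ outside finitely many real lines, so that $\operatorname{Im}z^2$ vanishes neither at these zeros nor at $0$. Thus $z_2(t)\neq0$ on $I$, the vectors $z_2(0)$ and $e_1$ are independent, and $\langle z_2(0),e_1\rangle<0$. Define
$$\mathcal O=\big\{(x_0,x_D):\ \|x_0\|^2<R,\ \ \|x_0-\sqrt R\,y(0)\|<R^{-2},\ \ \|x_D+Rz(1)\|<1\big\}.$$
It suffices to prove the assertions for all late terms of an arbitrary sequence of extremals with $R\to\infty$ and data in the corresponding sets $\mathcal O$.

Since $u$ and $\sin\xi$ are bounded in $H$, we have $x=\sqrt R\,y+O(1)$ uniformly on $I$. Hence $\mathcal M_0\subset(0,\tau_R]$ with $\tau_R\to0$, and $\psi=\psi^\circ$.

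Moreover, $\xi(t)=\sqrt R\,\vartheta(t)e_1/\omega_1+w_R(t)$, where $w_R(t)$ is bounded in $H^1_0$ and so precompact in $L^2$. By analyticity, $\nabla e_1\ne0$ a.e., so the Riemann–Lebesgue lemma gives $\mathrm e^{i\lambda e_1}\rightharpoonup0$ weakly-star in $L^\infty(\Omega)$ as $|\lambda|\to\infty$. It follows that $\cos\xi(t)\rightharpoonup0$ weakly-star whenever $\vartheta(t)\neq0$. Since $\Lambda^{-1}$ is compact, $N'(x)^*z\to0$ in $L^1(I,X)$.

Split $p$ into the parts generated in (2.3) by $x(1)-x_D$ and by $\psi$. By Gronwall's lemma, the first part is $R(z+o(1))$. The second vanishes after $\tau_R$ and equals $\sqrt R\,\mu\,(y(0)+o(1))$. So, uniformly in $t$,

$$p_2(t)=R\,(z_2(t)+o(1))+\sqrt R\,\mu(t)\,(e_1+o(1)). \tag{4.2}$$

Since $\mu=0$ after $\tau_R$, the choice of $z$ gives $\|p_2\|\ge cR$. The extremal is regular.

Let $t\in\mathcal M_0$ and $m\ge0$. Then $p_2(t)+mx_2(t)$ has the form (4.2) with $\mu(t)+m$ in place of $\mu(t)$, so it is nonzero. If $p_2(t)$ were a positive multiple of $x_2(t)$, the same would be true of $p_2(t-)$. By (4.1), the left derivative of $\mathcal E$ at $t$ would then be negative, which is impossible. So the extremal is nondegenerate.

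Finally, suppose that $\psi=0$. On $[0,1/R]$ we have $x=\sqrt R\,(0,e_1)+o(1)$, and (4.2) gives $\langle u,e_1\rangle\ge c$. Thus $\dot{\mathcal E}\ge c\sqrt R$ there. Since $\mathcal E(0)\ge R/2-R^{-3/2}$, we obtain $\mathcal E(1/R)>R/2$, contrary to (1.3). □

For data in $\mathcal O$, the question of the introduction therefore has the following answer, valid for all optimal pairs. If the data belong to $X_{1/2}^2$, then $\psi$ has a bounded density and $\mathcal M_0$ has positive measure. If they belong to $\mathcal G_s$ with $0\le s<1/2$, then $\psi$ is a nonzero singular continuous measure and $\dim_H\mathcal M_0=2s$. In particular, the exponent $1/2$ in Theorem 3.1 cannot be lowered.

**Example 4.4** (*A damped string with random data*). Consider
$$\partial_{tt}\xi+\partial_t\xi-\partial_{\mathbf{xx}}\xi=u\quad\text{on }(0,\pi),$$
with Dirichlet conditions, in case (B). With $x=(\Lambda\xi,\partial_t\xi)$, the constraint (1.3) bounds the physical energy, and $\omega_n=n$, $d_1=0$, $d_2=1$, $N=0$. If $\|x_0\|^2<R$, the problem is strictly convex and $u=0$ satisfies Slater's condition. So there is a unique optimal pair, and it is part of an extremal.

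Take centered data (3.2) with $\kappa_n=n^{-\beta}$, where $1/2<\beta<3/4$. Then (3.3) holds with $\sigma=2\beta-1/2$. By Theorem 3.2, almost surely, whenever $\psi^\circ\ne0$ this measure is singular continuous and
$$\dim_H\mathcal M_0=2\beta-\tfrac12.$$

The case $\psi^\circ\neq0$ occurs on a set of data of positive probability. To see this, solve the unconstrained optimality system
$$\dot x=(\mathbb A-D)x-(0,p_2/\nu),\qquad\dot p=(\mathbb A+D)p,$$
with $x(0)=(e_1,\delta e_1)$ and $p(0)=(0,-2\nu\delta e_1)$. For small $\delta>0$ we have $\dot{\mathcal E}(0)=\delta^2>0$ and $\mathcal E(1)<\mathcal E(0)$. After multiplying $(x,p)$ by a suitable constant, the trajectory starts and ends in $\operatorname{int}K$ and leaves $K$ in between. It is the unconstrained optimum for the data $(x(0),x(1)-p(1))$, and the same behavior persists for nearby data.

For such data, the unconstrained optimum is the unique solution of the convex problem in which the constraint is imposed only at $t=1$. If $\psi^\circ=0$, the solution of (1.2)–(1.4) would also solve that problem, a contradiction. This open set of data has positive probability because all $\kappa_n$ are positive.

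**Remark 4.5.** On a smooth bounded domain of dimension $d\ge2$, the weights $\kappa_n=\omega_n^{-\beta}$ give finite energy only if $\beta>d/2$. The exponent in (3.3) would then be $2\beta-d/2>1$, so Theorem 3.2 does not cover these fields. The measures used to prove Theorem 3.3 charge one mode in each block.

## Appendix

*Proof of Lemma 2.3.* Gronwall's lemma bounds $\sup_I\|p\|$, and (2.2) then gives $\sum\omega_n^2\phi_n^2\le C$. Denote the real scalar product of $\mathbb C$ by a dot. In $d(x^n\cdot p^n)$ the terms containing $\mathbb A$ and $D$ cancel. Integrating over $(0,1]$, we find
$$\begin{aligned}&|x^n(1)|^2+\int_0^1\alpha(\operatorname{Im}p^n)^2dt+\int_{(0,1]}|x^n|^2d\psi\\&\qquad=x_0^n\cdot p^n(0)+x_D^n\cdot x^n(1)+\int_0^1\big(N(x)^n\cdot p^n-(N'(x)^*p)^n\cdot x^n\big)dt.\end{aligned}$$
With $B_n=\sup_I(|x^n|+|p^n|)$, the right-hand side is at most $A_nB_n$. Gronwall's lemma, applied to the $n$-th components of (1.2) in mild form and of (2.3), gives
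$$\sup_I|x^n|\le C\Big(A_n+\int_0^1\alpha|\operatorname{Im}p^n|\,dt\Big),\qquad\sup_I|p^n|\le C\big(A_n+\sup_I|x^n|\big),$$
with $C$ independent of $n$. By the Cauchy–Schwarz inequality, $B_n\le C(A_n+\sqrt{A_nB_n})$. Hence $B_n\le CA_n$, and the bound for $q^n=p^n-\mu x^n$ follows. □

*Proof of Lemma 2.4.* By Lemma 2.3 and the convergence of the data, the tails of the series $\sum_n\sup_I(|x^n|^2+|q^n|^2)$ are small uniformly along the sequence. For each fixed $n$, the functions $x^n,q^n$ are uniformly Lipschitz. So a subsequence of the pairs $(x,q)$ converges in $\mathcal C(I,X^2)$.

We may assume that the multipliers converge weakly-star to a measure $\psi$. Then the functions $\mu$ converge except at countably many points, and $p=q+\mu x$ converges boundedly a.e. In case (M), the bound $\|p_2\|\ge r/m$ holds a.e. in the limit, and hence on $[0,1)$ by right continuity. By (2.6), the controls converge boundedly a.e.

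We can now pass to the limit in (1.2), (1.3), (2.5), (2.6) and in the identity $\int_I(R-\|x\|^2)\,d\psi=0$. □

*Proof of Lemma 2.5.* For $Z\in\mathbb C^k$, let
$$h(\tau)=\operatorname{Re}\sum_lZ_l\mathrm e^{-i\lambda_l\tau},\qquad w(\tau)=\int_0^\tau(h-h(0)).$$
Then $w(0)=w'(0)=0$ and $Th=(w'(\tau_l),w(\tau_l))_l$. Write $\|w\|_*=\max_{0\le m\le2k+1}\sup_{[0,1]}|w^{(m)}|$.

Let $P$ be the polynomial of degree at most $2k+1$ that matches $w$ and $w'$ at $\tau_0,\dots,\tau_k$. Newton's divided difference formula gives $\|P\|_*\le C\delta^{-2k-1}|Th|$. By Rolle's theorem, every derivative of $w-P$ of order at most $2k+1$ vanishes somewhere in $[0,1]$. Hence $\|w-P\|_*\le\sup|w^{(2k+2)}|$.

The function $w$ solves $\partial^2\prod_l(\partial^2+\lambda_l^2)w=0$, and $\sum_l\lambda_l^2\le1/3$. Therefore
$$\sup|w^{(2k+2)}|\le\Big(\prod_l(1+\lambda_l^2)-1\Big)\|w\|_*\le\tfrac12\|w\|_*,$$
and so $\|w\|_*\le2\|P\|_*$.

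The relations
$$2w^{(m+1)}(0)=\sum_l\big(Z_l(-i\lambda_l)^m+\bar Z_l(i\lambda_l)^m\big),\qquad m=1,\dots,2k,$$
form a Vandermonde system with distinct nonzero nodes $\pm i\lambda_l$. The admissible $(\lambda_l)$ form a compact set, so $|Z|\le C\|w\|_*\le C\delta^{-2k-1}|Th|$.

The real linear map $Z\mapsto Th$ from $\mathbb C^k$ to $\mathbb R^{2k}$ is thus bijective. Choosing $Z$ with $Th=\theta$, we obtain
$$|\theta|^2=\operatorname{Re}\sum_lZ_lF_\theta(\lambda_l)\le C\delta^{-2k-1}|\theta|\max_l|F_\theta(\lambda_l)|.\qquad\square$$

## References

[1] M.S. Aronna, J.F. Bonnans, A. Kröner, *State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions*, arXiv:1906.00237.

[2] J.F. Bonnans, P. Jaisson, *Optimal control of a parabolic equation with time-dependent state constraints*, SIAM J. Control Optim. **48** (2010), 4550–4571.

[3] J.F. Bonnans, A. Shapiro, *Perturbation analysis of optimization problems*, Springer, New York, 2000.

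[4] J.P.R. Christensen, *On sets of Haar measure zero in abelian Polish groups*, Israel J. Math. **13** (1972), 255–260.

[5] S. Daudin, *Optimal control of the Fokker-Planck equation under state constraints in the Wasserstein space*, arXiv:2109.14978.

[6] S. Engel, K. Kunisch, *Optimal control of the linear wave equation by time-depending BV-controls: a semi-smooth Newton approach*, arXiv:1808.10158.

[7] K. Falconer, *Fractal geometry: mathematical foundations and applications*, Wiley, Chichester, 1990.

[8] H. Frankowska, E.M. Marchini, M. Mazzola, *Necessary optimality conditions for infinite dimensional state constrained control problems*, J. Differential Equations **264** (2018), 7294–7327.

[9] H. Frankowska, E.M. Marchini, M. Mazzola, *Second order necessary conditions in optimal control of evolution systems*, J. Evol. Equ. **23** (2023).

[10] G.N. Galbraith, R.B. Vinter, *Lipschitz continuity of optimal controls for state constrained problems*, SIAM J. Control Optim. **42** (2003), 1727–1744.

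[11] W.W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. **17** (1979), 321–338.

[12] K. Handa, *A remark on shocks in inviscid Burgers' turbulence*, in: Nonlinear Waves and Weak Turbulence, Birkhäuser, Boston, 1993, 339–345.

[13] B.R. Hunt, T. Sauer, J.A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. **27** (1992), 217–238.

[14] S. Janson, *Gaussian Hilbert spaces*, Cambridge University Press, Cambridge, 1997.

[15] D. Leykekhman, B. Vexler, J. Wagner, *A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time*, arXiv:2407.20702.

[16] G. Molchan, *The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points*, arXiv:1611.02521.

[17] Y. Privat, E. Trélat, E. Zuazua, *Optimal observability of the multi-dimensional wave and Schrödinger equations in quantum ergodic domains*, arXiv:1211.5655.

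[18] H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl. **31** (1980), 85–99.

[19] Ya.G. Sinai, *Statistics of shocks in solutions of inviscid Burgers equation*, Comm. Math. Phys. **148** (1992), 601–621.
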